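\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\OO}{\widetilde O}
\newcommand{\eps}{\varepsilon}

\title{Selected entries of a thin matrix product\\
with logarithmically many private products}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove a sparse analogue of Coppersmith's theorem on rectangular matrix
multiplication. Let $\alpha$ be the dual exponent, which is at least $1/2$
in characteristic zero. For every $a<\alpha$ there is a $\delta>0$ such
that any $w\ge n^{2-\delta}$ prescribed entries of an $n\times n^a$ by
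$n^a\times n$ product have a bilinear algorithm with $O(w\log n)$
multiplications. This is optimal up to the logarithm, and $\alpha$ cannot
be replaced by a larger number. Earlier algorithms lose a polynomial factor
when the set of entries is polynomially sparse.

This count omits linear operations, of which we still use polynomially
many per entry. In the transposed problem they can be done in advance.
After preprocessing, an $n\times n$ matrix with $w\ge n^{2-\delta}$ nonzero
entries can be multiplied by any $n^a$ vectors with $O(w\log n)$ arithmetic
operations in total, which is nearly the cost of a single vector.

Both results come from a new multiplication rule that does not use
Sch\"onhage's identity. It writes every entry as a sum of $O(\log n)$
private products and a linear combination of a truly subquadratic
collection of shared products.
\end{abstract}

\section{Introduction}\label{sec:intro}

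Coppersmith~\cite{Cop82} showed that an $n\times d$ matrix can be
multiplied by a $d\times n$ matrix at nearly the cost of writing the
answer, even when $d$ is a small power of $n$. Alman and Vassilevska
Williams~\cite{AV26} recently went polynomially below this cost when only a
sparse set of entries is wanted, and thereby refuted the 3SUM and APSP
hypotheses. Karingula and Lovett~\cite{KL26} recast their algorithm in
terms of shared and private products. They compute $w$ entries in time
$\OO(nd^\kappa+d^\tau n\sqrt w)$ when $d^\kappa\le n$, where
$\kappa=O(\tau^{-2})$. They ask for the best possible dependence on $d$,
for savings at larger $d$, and for other multiplication rules.

The best one could hope for is a sparse form of Coppersmith's theorem, in
which $w$ entries cost about $w$ although both $d$ and $n^2/w$ are powers
of $n$. We prove this for the number of multiplications, when $n^2/w$ is a
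sufficiently small power. In the same range we prove it for the total
number of operations needed to apply a preprocessed sparse matrix to $d$
vectors.

\paragraph{Selected entries.}
Fix a field $\F$. A \emph{bilinear algorithm} for a set of entries of $XY$
multiplies linear forms in $X$ by linear forms in $Y$, and obtains the
entries as linear combinations of the results. Its \emph{multiplications}
are these products, and their least possible number is the tensor rank of
the problem. The \emph{dual exponent} $\alpha$ is the supremum of the
numbers $b$ for which the full $n\times\lceil n^b\rceil$ by
$\lceil n^b\rceil\times n$ product needs only $n^{2+o(1)}$ multiplications.
It is positive over every field, and $\alpha\ge1/2$ in characteristic
zero~\cite{Uzn26a,ABZ26}.

\begin{theorem}[Selected entries]\label{thm:entries}
For all fixed $0<a<\alpha$ and $\xi>0$, there is a $\delta>0$ with the
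following property. Let $d\le n^a$, $X\in\F^{n\times d}$ and
$Y\in\F^{d\times n}$. Any $w\ge1$ distinct specified entries of $XY$ can be
computed by a bilinear algorithm with
\begin{equation}\label{eq:main}
 O\left(w\log\frac{2n^2}{w}+n^{2-\delta}\right)
\end{equation}
multiplications and $O(wn^\xi+n^{2-\delta})$ operations in total.
\end{theorem}

Distinct entries are linearly independent bilinear forms, so $w$
multiplications are necessary. Thus \eqref{eq:main} is optimal up to the
logarithm for $w\ge n^{2-\delta}$. The range of $a$ is also the best
possible, except perhaps for its endpoint. Indeed, if every set of $w$
entries takes $wn^{o(1)}$ multiplications at $d=n^a$, then covering the
product by such sets gives $a\le\alpha$.

For example, over the rationals and for a small fixed $\delta>0$, any
$n^{2-\delta}$ entries of an $n\times n^{0.49}$ by $n^{0.49}\times n$
product cost $O(\log n)$ multiplications each. Every one of them is a dot
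product of length $n^{0.49}$.

The closest earlier bounds have the form $O(wn^\xi+n^{2-\sigma})$. Alman
and Vassilevska Williams~\cite[Theorem~3]{AV26} obtain this for every
$\xi>0$ when $d\le n^{0.12}$. Majdoddin~\cite{Maj26} and Alman, Nogler and
Vassilevska Williams~\cite{ANV26} enlarged the range of $d$ that allows
subquadratic time, and Uzna\'nski~\cite[Theorem~1.3]{Uzn26b} reached
$d=\sqrt n$ for every $\xi>0$. In these constructions $\sigma$ tends to
zero with $\xi$. Once $w=n^{2-\delta}$ is fixed, they therefore spend
polynomially many multiplications per entry. The bound \eqref{eq:main} has
no factor $n^\xi$, so one value of $\delta$ suffices to remove this loss.
We do not improve the total time for computing selected entries, and we
claim no new exponents for 3SUM or APSP.

Bounds without a polynomial loss are known for related problems. The rank
of the full thin product is studied further in~\cite{Thin26}. Bringmann and
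Gorbachev~\cite{BG26} list triangles in nearly linear time when there are
sufficiently many. There the sparse output is determined by the input
graph, whereas our positions are arbitrary.

\paragraph{Sparse matrices times many vectors.}
The transpose of the selected-entry problem is to multiply a matrix $Z$
with $w$ nonzero entries by $d$ vectors. In our algorithm, the operations
responsible for the term $wn^\xi$ then involve only $Z$. Once they are
done, every remaining operation fits within \eqref{eq:main}.

\begin{theorem}[Many vectors at nearly the cost of one]\label{thm:sparse}
For all fixed $0<a<\alpha$ and $\xi>0$, there is a $\delta>0$ with the
following property. A matrix $Z\in\F^{n\times n}$ with $w\ge1$ nonzero
entries can be preprocessed deterministically with
$O(wn^\xi+n^{2-\delta})$ operations. Afterwards, given any $d\le n^a$
vectors $y_1,\ldots,y_d\in\F^n$, one can compute $Zy_1,\ldots,Zy_d$ with
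\[
 O\left(w\log\frac{2n^2}{w}+n^{2-\delta}\right)
\]
operations in total.
\end{theorem}

Over an infinite field, counting parameters shows that some such $Z$ needs
$\Omega(w)$ arithmetic operations for one vector, whatever the
preprocessing. The best earlier bound that we know for a batch is again
$O(wn^\xi+n^{2-\sigma})$, with $\sigma$ depending on
$\xi$~\cite[Corollary~A.1]{Uzn26b}. Our preprocessing is absorbed as soon
as $Z$ is applied to $n^\xi$ batches, which may be chosen adaptively, as in
block Krylov iteration. For graphs we get the following bound on running
time.

\begin{corollary}\label{cor:graphs}
For all fixed $0<a<1/2$ and $\xi>0$, there is a $\delta>0$ with the
following property. A directed graph with $n$ vertices and
$w\ge n^{2-\delta}$ edges can be preprocessed deterministically in time
$\OO(wn^\xi)$. Afterwards, given at most $n^a$ sets of vertices, one can
count the out-neighbors of every vertex in every set in total time
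$\OO(w)$.
\end{corollary}

\subsection{Proof overview}

\paragraph{The new rule.}
We follow the terminology of Karingula and Lovett~\cite{KL26}. A rule
expresses each entry through a few products private to that entry and a
collection shared by all entries. Their rule has one private product, but
its shared collection is smaller than the output only by a logarithmic
factor. Recursion makes the saving polynomial at the price of polynomially
many products per entry. Our rule has a polynomial middle dimension and a
polynomial saving in one step, with logarithmically many private products.

We index rows and columns by binary strings. In each coordinate, an output
position is then a corner of a square, whose four sides we orient as a
cycle. A private product sums over moves along this cycle, with the left
factor changing row bits and the right factor changing column bits. Each
middle index permits certain moves. For equal middle indices, the permitted
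moves decrease a potential, so few of them can be made without leaving the
typical positions. For different middle indices, many coordinates permit
the whole cycle, and the four differences around a cycle sum to zero. One
polynomial of logarithmic degree exploits both facts and puts all unwanted
terms into a small shared collection.

Combining a low-degree polynomial with concentration of Hamming weight is
familiar from upper bounds on matrix rigidity~\cite{AW17,Alm21,Kiv21}. The
new step is to use it to separate equal middle indices from different ones.

\paragraph{Reaching the dual exponent.}
The new rule requires the middle dimension to be a very small power of the
outer dimension. We get there by first shrinking the middle dimension with
the method of Uzna\'nski~\cite[Section~3]{Uzn26b}, which builds
on~\cite{Ope26,ANV26}. This part is not new. We prove the version that we
need, since we use its algebraic form over an arbitrary field.

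\paragraph{Further research.}
Can the linear operations in Theorem~\ref{thm:entries} also be reduced to
$\OO(w)$? What remains is to evaluate a fixed linear map at $w$ of its
outputs. Our $\delta$ is very small, and we do not know how sparse the
requested set can be while its rank stays nearly linear. We also do not
know whether the logarithm in \eqref{eq:main} is necessary.

\paragraph{Organization.}
Section~\ref{sec:rule} constructs the rule and proves
Theorem~\ref{thm:entries}. Section~\ref{sec:applications} derives the
results on sparse matrices and graphs.

\paragraph{Preliminaries.}
We write $[t]=\{1,\ldots,t\}$, and $\OO$ hides factors polylogarithmic in
$n$. Field operations and operations on $O(\log n)$-bit indices have unit
cost. Implied constants may depend on $\F$, $a$ and $\xi$, and $n$ is
assumed to be large. We read $\binom xj$ as a polynomial in $x$, so
$\binom{-1}j=(-1)^j$.

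We use Hoeffding's inequality~\cite{Hoe63}: a sum of $t$ independent
$0/1$ variables exceeds its mean by at least $x\ge0$ with probability at
most $e^{-2x^2/t}$, and the same bound holds below the mean. We also use a
standard consequence of the definition of $\alpha$~\cite{BCS97}. For fixed
$b<\alpha$ and $\eps>0$, applying one fixed bilinear algorithm recursively
computes an $n\times d$ by $d\times n$ product with $O(n^{2+\eps})$
operations whenever $d\le n^b$. Note that $\alpha\le1$.

\section{Logarithmically many private products}\label{sec:rule}

We prove a stronger form of Theorem~\ref{thm:entries}, in which the shared
work is done before the requested positions are known.

\begin{theorem}[Shared tables]\label{thm:tables}
For all fixed $0<a<\alpha$ and $\xi>0$, there is a $\delta>0$ with the
following property. Let $d\le n^a$, and let $K$ be an integer with
$2\le K\le n^\delta$. Given $X\in\F^{n\times d}$ and $Y\in\F^{d\times n}$,
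a bilinear algorithm with $O(n^2/K)$ operations computes tables of linear
forms in $X$, linear forms in $Y$, and bilinear forms $C_c$, such that
every position $e$ satisfies
\begin{equation}\label{eq:tables}
 (XY)_e=\sum_{j=1}^{r}A_{e,j}(X)B_{e,j}(Y)
        +\sum_{c\in\Gamma(e)}\gamma_{e,c}\,C_c(X,Y).
\end{equation}
Here $r=O(\log K)$, $|\Gamma(e)|=O(n^\xi)$, and the forms $A_{e,j},B_{e,j}$
occur in the tables. The addresses and coefficients in \eqref{eq:tables}
do not depend on $X,Y$, and can be listed from $e$ with $O(n^\xi)$
operations.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:entries}]
Take
\begin{equation}\label{eq:K}
 K=\min\bigl\{\lceil 2n^2/w\rceil,\lfloor n^\delta\rfloor\bigr\}.
\end{equation}
The tables cost $O(w+n^{2-\delta})$ operations. Each requested entry then
takes $O(\log(2n^2/w))$ multiplications and $O(n^\xi)$ other operations.
\end{proof}

The rest of this section proves Theorem~\ref{thm:tables}.

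\paragraph{Proof idea.}
We apply a sequence of rules to blocks of the input. At each step the
shared part is computed in full. This is affordable because it has far
fewer entries than the product. The private part gives each output block
one new matrix product with a smaller middle dimension. A constant number
of steps bring the middle dimension down to a tiny power of $n$, and the
new rule then brings it down to $O(\log K)$.

\subsection{The multiplication rule}\label{sec:construction}

Let $U$ be an $N\times D$ matrix and $V$ a $D\times N$ matrix of variables.
A \emph{product} is a linear form in $U$ times a linear form in $V$. An
\emph{$(N,D)$-rule} with $r$ private products and $S$ shared forms consists
of bilinear forms $C_1,\ldots,C_S$ and, for each position $e$, an identity
\begin{equation}\label{eq:rule}
 (UV)_e=\sum_{j=1}^rA_{e,j}(U)B_{e,j}(V)+\sum_{c=1}^S\gamma_{e,c}\,C_c(U,V)
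\end{equation}
with scalars $\gamma_{e,c}$. Setting variables to zero gives a rule for any
smaller $D$, and adding zero products gives a rule with any larger $r$.

\begin{lemma}[The logarithmic rule]\label{lem:rule}
For every integer $D\ge3000$ there is an $(N,D)$-rule with integer
coefficients and the following properties.
\begin{enumerate}
 \item \textbf{Size:} $N\le D^{3500}$.
 \item \textbf{Private products:} Each entry has at most $201\ln D$.
 \item \textbf{Shared forms:} There are at most $N^2/D^2$, and each is a
 single product.
\end{enumerate}
\end{lemma}

The proof uses no earlier matrix multiplication algorithm. By tiling, the
lemma already computes any $w$ entries with $O(w\log d+n^2/d^2)$
multiplications when $3000\le d\le n^{1/3500}$, over any ring.

For the construction, set
\[
 s=\lceil100\ln D\rceil,\qquad t=50s,\qquad g=2s,\qquad N=2^t.
\]
Then $s\ge800$, $D\le e^{s/100}$, and
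$N\le2^{50}D^{5000\ln2}\le D^{3500}$.

\par\medskip\noindent\textit{Moves around a square.}\quad
Index the rows of $U$ and the columns of $V$ by $\{0,1\}^t$. For a position
$e=(u,v)$, let $E(e)=\{i\in[t]:u_i=v_i\}$. The \emph{move} $\rho_i$ flips
$u_i$ if $i\in E(e)$ and flips $v_i$ otherwise. It advances the pair
$u_iv_i$ along the cycle
\[
 00\longrightarrow10\longrightarrow11\longrightarrow01\longrightarrow00.
\]
Moves in different coordinates commute, and we write
$\rho_H=\prod_{i\in H}\rho_i$. Each move $\rho_i$ changes whether $i$
belongs to $E(e)$.

Assign to each middle index $k\in[D]$ a set $\Lambda_k\subseteq[t]$ so that
\begin{equation}\label{eq:code}
 |\Lambda_k\setminus\Lambda_\ell|\ge10s\qquad\text{whenever }k\ne\ell.
\end{equation}
To find these sets, greedily choose a binary code of length $25s$ and
distance at least $10s$. By Hoeffding's inequality, each word excludes at
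most an $e^{-s/2}$ fraction of all words, so we obtain at least $D$ words.
Let $\Lambda_k$ be the support of the $k$th word followed by its
complement. Then $|\Lambda_k\setminus\Lambda_\ell|$ is the distance between
the two words.

Define
\[
 I_k(e)=\Lambda_k\cap E(e),\qquad
 J_\ell(e)=[t]\setminus(\Lambda_\ell\cup E(e)),\qquad
 F_{k\ell}(e)=I_k(e)\cup J_\ell(e).
\]
The last union is disjoint. Moves in $I_k(e)$ change only the row, and
moves in $J_\ell(e)$ change only the column. Table~\ref{tab:moves} lists
the moves that $F_{k\ell}$ permits in one coordinate.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|cc}
 & $i\in\Lambda_\ell$ & $i\notin\Lambda_\ell$\\ \hline
 $i\in\Lambda_k$ & $00\to10$,\quad $11\to01$ & all four moves\\
 $i\notin\Lambda_k$ & no moves & $10\to11$,\quad $01\to00$
\end{tabular}
\caption{Moves permitted in coordinate $i$. When $k=\ell$, only the two
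diagonal cases occur and there is no cycle. When $k\ne\ell$, at least $10s$
coordinates permit the whole cycle.}
\label{tab:moves}
\end{table}

\par\medskip\noindent\textit{The private products.}\quad
Write $u\oplus I$ for $u$ with the bits in $I$ flipped. For $e=(u,v)$ and
$0\le j\le g$, put
\begin{equation}\label{eq:forms}
\begin{aligned}
 A_{e,j}&=\sum_{k\in[D]}\ \sum_{I\subseteq I_k(e)}
   (-1)^{|I|}\binom{|I|}{j}U_{u\oplus I,\,k},\\
 B_{e,j}&=\sum_{\ell\in[D]}\ \sum_{J\subseteq J_\ell(e)}
   (-1)^{|J|}\binom{|J|-1}{g-j}V_{\ell,\,v\oplus J}.
\end{aligned}
\end{equation}
Let $\psi(x)=\binom{x-1}{g}$. Since $g$ is even,
\begin{equation}\label{eq:psi}
 \psi(0)=1,\qquad\psi(1)=\cdots=\psi(g)=0,
\end{equation}
and Vandermonde's identity gives
\begin{equation}\label{eq:vandermonde}
 \psi(x+y)=\sum_{j=0}^g\binom xj\binom{y-1}{g-j}.
\end{equation}
Write $z^{k\ell}_{(u,v)}=U_{u,k}V_{\ell,v}$. A pair $I,J$ in
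\eqref{eq:forms} corresponds to a set $H=I\cup J\subseteq F_{k\ell}(e)$,
and $(u\oplus I,v\oplus J)=\rho_He$. Hence
\begin{equation}\label{eq:expansion}
 \sum_{j=0}^gA_{e,j}B_{e,j}=\sum_{k,\ell\in[D]}P^{k\ell}_e,
 \qquad\text{where}\quad
 P^{k\ell}_e=\sum_{H\subseteq F_{k\ell}(e)}
   (-1)^{|H|}\psi(|H|)\,z^{k\ell}_{\rho_He}.
\end{equation}
Keeping only one $k$ and one $\ell$ in \eqref{eq:forms} shows that each
$P^{k\ell}_e$ is itself a sum of $g+1$ products.

The entry we want is $\sum_kz^{kk}_e$. The next two claims place everything
else in \eqref{eq:expansion} in the span of a small collection of products
that does not depend on $e$.

\begin{claim}[Equal middle indices]\label{clm:diagonal}
For each $k$, there are at most $(2s+3)e^{-s/25}N^2$ products whose integer
span contains $P^{kk}_e-z^{kk}_e$ for every position $e$.
\end{claim}

\begin{proof}
Define the potential $\phi(e)=|F_{kk}(e)|$. Call $e$ \emph{high} if
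$\phi(e)>26s$ and \emph{low} if $\phi(e)<24s$. At a uniformly random
position, each of the $50s$ coordinates belongs to $F_{kk}(e)$
independently with probability $1/2$. Thus at most $e^{-s/25}N^2$ positions
are high, and at most that many are low.

For each low position $f$, put $z^{kk}_f$ in the collection. For each high
position $e$, put in $z^{kk}_e$ and the $g+1$ products that sum to
$P^{kk}_e$. This gives the stated size and settles the high positions.

Suppose that $e$ is not high. A move in a coordinate of $F_{kk}(e)$ removes
that coordinate from the set, so
\[
 \phi(\rho_He)=\phi(e)-|H|\qquad\text{for }H\subseteq F_{kk}(e).
\]
By \eqref{eq:psi}, the empty set contributes $z^{kk}_e$ to $P^{kk}_e$, and
sets of size $1,\ldots,2s$ contribute nothing. Every larger $H$ has
$\phi(\rho_He)<26s-2s$. Its term is therefore a multiple of $z^{kk}_f$ for
a low position $f$.
\end{proof}

\begin{claim}[Different middle indices]\label{clm:cross}
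For $k\ne\ell$, there are at most $e^{-s/20}N^2$ products whose integer
span contains $P^{k\ell}_e$ for every position $e$.
\end{claim}

\begin{proof}
Let $\Z^4$ have basis $x_0y_0,\ x_1y_0,\ x_1y_1,\ x_0y_1$, and identify
$z^{k\ell}_{(u,v)}$ with $\bigotimes_ix_{u_i}y_{v_i}\in(\Z^4)^{\otimes t}$.
A tensor whose $i$th factor is
$(\lambda_{i,0}x_0+\lambda_{i,1}x_1)(\mu_{i,0}y_0+\mu_{i,1}y_1)$ for each
$i$ corresponds to the single product
\[
 \Bigl(\sum_u\prod_i\lambda_{i,u_i}\cdot U_{u,k}\Bigr)
 \Bigl(\sum_v\prod_i\mu_{i,v_i}\cdot V_{\ell,v}\Bigr).
\]
The move $\rho_i$ acts linearly on the $i$th factor, and $1-\rho_i$ sends
its four basis vectors to
\[
 (x_0-x_1)y_0,\qquad x_1(y_0-y_1),\qquad(x_1-x_0)y_1,\qquad x_0(y_1-y_0).
\]
These four vectors sum to zero. Call the first three \emph{edges}. They
span the image of $1-\rho_i$ in this factor, and together with $x_0y_0$
they form a basis of $\Z^4$. Taking tensor products gives a basis of
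$(\Z^4)^{\otimes t}$ whose $N^2$ elements are all single products.

By \eqref{eq:code}, we can fix $Q\subseteq\Lambda_k\setminus\Lambda_\ell$
of size $10s$. Our collection consists of the basis elements that have at
most $g=2s$ non-edge factors in the coordinates of $Q$. In a random basis
element, these factors are independently non-edges with probability $1/4$.
The expected number is $2.5s$, so the collection has size at most
\[
 e^{-2(s/2)^2/(10s)}N^2=e^{-s/20}N^2.
\]

Now fix a position $e$, and note that $Q\subseteq F_{k\ell}(e)$. In the sum
defining $P^{k\ell}_e$, group the terms by $H'=H\setminus Q$. By
\eqref{eq:vandermonde}, $\psi(|H|)$ is an integer combination of the
numbers $\binom{|H\cap Q|}{j}$ with $0\le j\le g$, and its coefficients
depend only on $H'$. Moreover,
\[
 \sum_{H''\subseteq Q}(-1)^{|H''|}\binom{|H''|}{j}\rho_{H''}
 =(-1)^j\sum_{\substack{G\subseteq Q\\|G|=j}}
   \rho_G\prod_{i\in Q\setminus G}(1-\rho_i),
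\]
as one sees by summing over the pairs $G\subseteq H''$. Thus $P^{k\ell}_e$
is an integer combination of the tensors
\[
 \prod_{i\in Q\setminus G}(1-\rho_i)\;z^{k\ell}_{\rho_{G\cup H'}e}
 \qquad\text{with }|G|\le g.
\]
In such a tensor, each factor indexed by $Q\setminus G$ lies in the span of
the edges. Its expansion in our basis therefore uses only members of the
collection.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rule}]
By \eqref{eq:expansion},
\[
 (UV)_e=\sum_{j=0}^gA_{e,j}B_{e,j}
   -\sum_k\bigl(P^{kk}_e-z^{kk}_e\bigr)-\sum_{k\ne\ell}P^{k\ell}_e.
\]
The first sum gives $2s+1\le201\ln D$ private products. As shared forms,
take all the products from Claims~\ref{clm:diagonal} and~\ref{clm:cross}.
Their number divided by $N^2$ is at most
\[
 D(2s+3)e^{-s/25}+D^2e^{-s/20}\le(2s+4)e^{-3s/100}\le e^{-s/50}\le D^{-2}.
\]
Here we used $D\le e^{s/100}$, and $2s+4\le e^{s/100}$ for $s\ge800$.
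\end{proof}

\subsection{Applying a rule to blocks}

A rule replaces one matrix product by smaller ones, which we call its
\emph{children}.

\begin{claim}[One reduction step]\label{clm:step}
Consider an $(N,D)$-rule with $r$ private products and $S$ shared forms,
each a sum of $q$ products. Let $X\in\F^{n\times d}$ and
$Y\in\F^{d\times n}$, where $N\mid n$ and $D\mid d$. Then $XY$ has $N^2$
private children of middle dimension $rd/D$ and $S$ shared children of
middle dimension $qd/D$, all of outer dimension $n/N$, such that:
\begin{enumerate}
 \item Each entry of a child's left input is a linear combination of $ND$
 entries of $X$, and likewise for right inputs and $Y$.
 \item Each of the $N^2$ blocks of $XY$ is the output of its own private
 child plus a fixed linear combination of the outputs of the shared
 children.
\end{enumerate}
One can always take $q=ND$.
\end{claim}

\begin{proof}
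Split $X$ into an $N\times D$ array of equal blocks and $Y$ into a
$D\times N$ array. Identity \eqref{eq:rule} holds coefficient by
coefficient, so we may substitute these blocks for the variables. A sum of
$r$ products of blocks is one matrix product, obtained by placing the left
factors side by side and stacking the right factors. This gives the private
children, and the same construction gives the shared ones. Finally, $U$ has
$ND$ variables, so any bilinear form in $U,V$ is a sum of $ND$ products.
\end{proof}

As a first use, we make the number of private products independent of $D$.

\begin{lemma}[Iterated rule]\label{lem:iterated}
There is an absolute constant $\kappa\ge1$ with the following property. For
all integers $D\ge1$ and $K\ge2$, there is an $(N,D)$-rule with
$N\le(DK)^\kappa$, with $O(\log K)$ private products, and with at most
$N^2/K$ shared forms, each a single product.
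\end{lemma}

\begin{proof}
Consider an $(N_1,D)$-rule with $r_1$ private products and an
$(N_2,r_1)$-rule with $r_2$ private products. Suppose that their $S_1$ and
$S_2$ shared forms are single products. Apply the first rule to an
$N_1N_2\times D$ by $D\times N_1N_2$ product. Its shared children are outer
products with $N_2^2$ entries each, and the second rule applies to its
private children. The result is an $(N_1N_2,D)$-rule with $r_2$ private
products and $S_1N_2^2+N_1^2S_2$ shared products. Thus the ratios of shared
products to outputs add under composition.

By increasing $K$ to an absolute constant if necessary, assume that
$K\ge3000$ and $201\ln x\le\sqrt x$ for all $x\ge K$. Put $D_i=K^{2^i}$,
and let $j\ge0$ be least with $D_j\ge D$. Compose the rules of
Lemma~\ref{lem:rule} for $D_j,D_{j-1},\ldots,D_0$. This is possible because
$201\ln D_i\le D_{i-1}$. We are left with at most $201\ln K$ private
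products, and the shared ratio is at most $\sum_iD_i^{-2}\le1/K$. The outer
dimension is at most
\[
 \prod_{i=0}^jD_i^{3500}\le D_j^{7000}\le\max\{K,D^2\}^{7000}.\qedhere
\]
\end{proof}

\subsection{Shrinking a large middle dimension}

We next turn a fast algorithm for the full product into a rule with a small
polynomial number of private products. This subsection follows
Uzna\'nski~\cite[Section~3]{Uzn26b}. The claim below is a weaker form of
his Lemma~3.1, which adapts an argument from~\cite{Ope26}.

\begin{claim}[Sparse plus low rank]\label{clm:rigidity}
For every $\beta\in(0,1)$ there are an integer $h$ and a $\Delta\in(0,1)$
such that the following holds for all large $t$. Let $M$ be a
$2^t\times2^t$ matrix over any field, and let $T=2^{ht}$. Then
$M^{\otimes h}$ is the sum of a matrix of rank at most $T^{1-\Delta}$ and a
matrix with at most $T^\beta$ nonzero entries in each row.
\end{claim}

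\begin{proof}
Take $h=\lceil2/\beta\rceil$, and choose $\mu\in(0,1/12)$ so that
$\sum_{j\le6\mu t}\binom tj\le2^{\beta t/2}$ for all $t$. View an index as
$h$ registers of $t$ bits. Let $M_1$ apply $M$ to the first register, and
let $\Sigma_i$ exchange registers $1$ and $i$. Up to a permutation of its
rows, $M^{\otimes h}$ equals
\begin{equation}\label{eq:registers}
 M_1\Sigma_h\,M_1\Sigma_{h-1}\cdots M_1\Sigma_2\,M_1.
\end{equation}
Exchanging two bits fixes $00$ and $11$, and acts on $01,10$ as
\[
 \begin{pmatrix}0&1\\1&0\end{pmatrix}=
 \begin{pmatrix}1&0\\0&-1\end{pmatrix}
 \begin{pmatrix}1&1\\0&1\end{pmatrix}
 \begin{pmatrix}1&0\\-1&1\end{pmatrix}
 \begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]
Taking $t$th Kronecker powers writes $\Sigma_i$ as a diagonal matrix times
three \emph{shears}. At a nonzero entry of a shear, the row and column
indices agree outside registers $1$ and $i$, and all changed bits of
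register $i$ change in the same direction.

In each shear for $\Sigma_i$, set to zero the rows and columns where the
Hamming weight of register $i$ differs from $t/2$ by more than $\mu t$.
This is a change of rank at most $4e^{-2\mu^2t}T$. Over all shears, the
product \eqref{eq:registers} changes by a matrix of rank at most
$12he^{-2\mu^2t}T$. For $\Delta=\mu^2/h$ and large $t$, this is at most
$T^{1-\Delta}$.

A modified shear changes at most $2\mu t$ bits of register $i$, and only
three factors can change that register. Each row of the modified product
therefore has at most $2^t\cdot2^{(h-1)\beta t/2}\le T^\beta$ nonzero
entries.
\end{proof}

\begin{lemma}[Rules from the dual exponent]\label{lem:dual}
For all $0<b<\alpha$ and $\eps\in(0,1)$, there are $\Delta>0$ and an
integer $m_0\ge2$ with the following property. For every sufficiently large
power $m$ of $m_0$, there is an $(m,\lceil m^b\rceil)$-rule with at most
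$m^\eps$ private products and at most $m^{2-\Delta}$ shared forms.
\end{lemma}

\begin{proof}
Take $h$ and $\Delta$ from Claim~\ref{clm:rigidity} with $\beta=\eps/3$.
For some $p\ge2$, the $p\times\lceil p^b\rceil$ by
$\lceil p^b\rceil\times p$ product has a bilinear algorithm with
$R\le p^{2+\Delta}$ multiplications, where $R$ is a power of two. Its
outputs are obtained from its products by a $p^2\times R$ matrix. Add zero
rows to make this a square matrix $M_0$.

Put $m_0=p^h$ and $m=m_0^k$. Applying the algorithm recursively for $kh$
levels handles outer dimension $m$ and middle dimension at least
$\lceil m^b\rceil$. It uses $T=R^{kh}\le m^{2+\Delta}$ products, and
obtains each output by applying a row of $(M_0^{\otimes k})^{\otimes h}$ to
them. Decompose this matrix by Claim~\ref{clm:rigidity}. The sparse part
gives at most $T^{\eps/3}\le m^\eps$ private products for each output. A
basis for the row space of the other part gives at most
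$T^{1-\Delta}\le m^{2-\Delta}$ shared forms.
\end{proof}

The coefficients of the rules in Lemmas~\ref{lem:iterated}
and~\ref{lem:dual} can be found from the constructions above by Gaussian
elimination. This takes $N^{O(1)}$ and $m^{O(1)}$ operations, respectively,
with absolute constants in the exponents.

\subsection{The recursive computation}

\begin{proof}[Proof of Theorem~\ref{thm:tables}]
Fix $b$ with $a<b<\alpha$, and put $\eta=1-a/b$. Choose a constant $\eps>0$
with
\[
 12\kappa\eps\le\min\{b\eta,\xi\},
\]
and let $L=\lceil1/\eps\rceil$. Apply Lemma~\ref{lem:dual} to $b$ and
$\eps$. Let $m$ be the least power of $m_0$ with $m^L\ge n^{1-\eta}$, and
put $D=\lceil m^b\rceil\le m$ and $r_0=\lfloor m^\eps\rfloor$. Then
\[
 m^L=\Theta(n^{1-\eta}),\qquad m=O(n^\eps),\qquad
 r_0^L=O(n^\eps),\qquad D^L\ge n^a\ge d.
\]
We will have $\delta\le\eps$, so $K\le n^\eps$. Lemma~\ref{lem:iterated}
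gives an $(N,r_0^L)$-rule with parameter $K$ and $N=O(n^{2\kappa\eps})$. We
also take $\eps$ small enough that both rules can be constructed with
$O(n)$ operations.

Pad the middle dimension to $D^L$. Pad the outer dimension to a multiple
$n_0$ of $m^LN$ with $n\le n_0\le2n$, which is possible since $m^LN\le n$.
Perform $L$ steps of Claim~\ref{clm:step} with the $(m,D)$-rule, each time
recursing only on private children. After step $j$ there are $m^{2j}$
private children, one per output block, with outer and middle dimensions
\[
 n_j=n_0/m^j,\qquad d_j=r_0^jD^{L-j}.
\]
Since $d_L=r_0^L$, we can finish with one step of the $(N,r_0^L)$-rule. Its
private children have middle dimension $O(\log K)$. The tables consist of
their inputs and of the outputs of the shared children at all steps.

The shared children at step $j\le L$ have middle dimension $md_{j-1}$. So
every child at that step has middle dimension
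\begin{equation}\label{eq:middle}
 O\bigl(n^{3\eps}m^{b(L-j)}\bigr).
\end{equation}

\textbf{Input preparation.}
Step $j\le L$ creates at most $2m^{2j}$ children. By \eqref{eq:middle} and
$b\le1$, their inputs have
\[
 O\bigl(m^{2j}n_j\,n^{3\eps}m^{L-j}\bigr)=O(n^{2-\eta+3\eps})
\]
entries in total. Each takes $O(mD)=O(n^{2\eps})$ operations. The last step
creates at most $2m^{2L}N^2$ children of outer dimension $n_L/N$ and middle
dimension $O(\log K)$. Their inputs have $O(n^{2-\eta}N\log n)$ entries,
each taking $O(Nr_0^L)$ operations. All preparation therefore costs
\[
 O(n^{2-\eta+6\kappa\eps})\le O(n^{2-\eta/2})\le O(n^{2-\eps}).
\]

\textbf{Shared children.}
For $j\le L$ we have $n_j^b=\Omega(n^{b\eta}m^{b(L-j)})$. Since
$3\eps<b\eta$, the middle dimension \eqref{eq:middle} is at most $n_j^b$
for large $n$. Put $\eps'=\Delta(1-\eta)/(2L)$, so that
$m^\Delta\ge n^{2\eps'}$. Fast rectangular multiplication computes each
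shared child with $O(n_j^{2+\eps'})$ operations. Step $j$ has at most
$m^{2j-\Delta}$ shared children, so together they cost
\[
 O(n^{2+\eps'}m^{-\Delta})\le O(n^{2-\eps'}).
\]
At the last step the shared children are outer products, and their total
number of entries is at most
\[
 m^{2L}\cdot\frac{N^2}{K}\cdot\Bigl(\frac{n_L}{N}\Bigr)^2=\frac{n_0^2}{K}.
\]
With $\delta=\min\{\eps,\eps'\}$ and $K\le n^\delta$, the tables therefore
cost $O(n^2/K)$ operations. Every multiplication of two input-dependent
values pairs a linear form in $X$ with one in $Y$.

\textbf{Reconstruction.}
At each step, a position $e$ lies in one output block. Its value is one
entry of that block's private child plus a combination of one entry from
each shared child of the same parent. Following $e$ through all $L+1$ steps
collects at most $Lm^2+N^2=O(n^\xi)$ shared values. It ends at a dot
product of length $O(\log K)$ between tabulated linear forms. This is
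\eqref{eq:tables}. The coefficients are those of the two rules, and the
addresses are determined by the blocks that contain $e$.
\end{proof}

\section{Applications to sparse matrices}\label{sec:applications}

The only part of \eqref{eq:tables} with polynomially many terms is the
combination of shared values. If we want a fixed weighted sum of entries,
we can collect the coefficient of each shared value before seeing $X$ and
$Y$. This gives bounds on the total number of operations.

\subsection{Multiplying by many vectors}

Transposition is used to pass from selected entries to sparse products
in~\cite{ANV26,Uzn26b}. We use it in the form of the Baur--Strassen
theorem~\cite{BS83}. From a division-free straight-line program of length
$\ell$ for a polynomial, one can construct in linear time a program of
length $O(\ell)$ for all of its first partial derivatives.

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
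By adding zero vectors, assume that $d=\lfloor n^a\rfloor$. Let $W$ be the
support of $Z$, and apply Theorem~\ref{thm:tables} with $K$ as in
\eqref{eq:K}. We may assume $\delta\le1-a$, so that $nd\le n^{2-\delta}$.
Let $Y$ have rows $y_1,\ldots,y_d$, let $X$ be an $n\times d$ matrix of new
variables, and define
\[
 \Phi(X,Y)=\sum_{e\in W}Z_e\,(XY)_e
 =\sum_{i\in[n]}\sum_{k\in[d]}X_{i,k}\,(Zy_k)_i.
\]
During preprocessing, compute
\[
 \widehat Z_c=\sum_{e\in W:\ c\in\Gamma(e)}Z_e\gamma_{e,c}
\]
for every shared value $c$. One pass over $W$ does this with
$O(wn^\xi+n^2/K)$ operations. By \eqref{eq:tables},
\[
 \Phi(X,Y)=\sum_{e\in W}Z_e\sum_{j=1}^rA_{e,j}(X)B_{e,j}(Y)
   +\sum_c\widehat Z_c\,C_c(X,Y).
\]
Treat the $Z_e$ and $\widehat Z_c$ as constants. Together with the
computation of the tables, this formula is a straight-line program for
$\Phi$ of length
\[
 O(w\log K+n^2/K)=O\left(w\log\frac{2n^2}{w}+n^{2-\delta}\right).
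\]
Finish the preprocessing by applying the Baur--Strassen construction to it.
Since $\partial\Phi/\partial X_{i,k}=(Zy_k)_i$, running the resulting
program with $X=0$ computes all the required vectors.
\end{proof}

\subsection{Graphs and set disjointness}

\begin{proof}[Proof of Corollary~\ref{cor:graphs}]
The proof of Theorem~\ref{thm:tables} depends on the field only through two
fixed bilinear algorithms, one in Lemma~\ref{lem:dual} and one for the
shared children. Since $a<1/2$, we may choose both over the
rationals~\cite{Uzn26a,ABZ26}. Find a prime $p$ with $n<p\le2n$. For large
$n$ it divides none of their denominators, so both algorithms are valid
over $\F_p$. Theorem~\ref{thm:sparse} therefore holds over $\F_p$ for this
$a$, with $\delta$ and the implied constants independent of $p$.

Let $Z$ be the adjacency matrix, and let $y_k$ be the indicator vector of
the $k$th set. Then $(Zy_k)_i$ is the number of out-neighbors of $i$ in
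that set. This number is at most $n$, so its residue modulo $p$ determines
it. Each field operation takes polylogarithmic time.
\end{proof}

In the range of Corollary~\ref{cor:graphs}, a preprocessed graph can thus
evaluate $n^a$ cuts in time $\OO(w)$. Applied to the reversed graph, the
corollary advances $n^a$ breadth-first searches by one level in the same
time.

It also applies to Offline Set Disjointness with a fixed list of queries.
Preprocess a set $W\subseteq[n]\times[n]$ of $w\ge n^{2-\delta}$ pairs as a
directed graph, allowing loops. For any families $S_i,T_j\subseteq[d]$ with
$d\le n^a$,
\[
 \sum_{j:\,(i,j)\in W}|S_i\cap T_j|
 =\sum_{k\in S_i}\bigl|\{j:(i,j)\in W,\ k\in T_j\}\bigr|.
\]
The counts on the right come from one batch of $d$ vertex sets. In time
$\OO(w)$ we therefore find every $S_i$ that meets at least one of its
requested partners, and in particular decide whether all requested pairs
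are disjoint.

\end{document}
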